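# Private Information Retrieval over Random Linear Networks That Mix the Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies private information retrieval (PIR) from $n$ servers that store a linear $[n,k]$ maximum distance separable (MDS) code and are reached through one shared, error-free random linear network. Any $t\le n-k$ servers may collude. Earlier schemes require the network to keep the queries of different servers apart. Here, each server receives one random linear combination of all the packets of the user, and retrieval takes one round without shared keys. A scheme built from Gabidulin codes and exterior powers works for every invertible transfer matrix, at a rate that tends to $R^*=\binom{n-t}{k}/\binom{n}{k}$ for large files. Three converse bounds are proved as the number of files tends to infinity. If $kt\le n$, no scheme, linear or not, exceeds $R^*$ by more than $3n^{-1/4}$. For all $k$ and $t$, no scheme exceeds $4n/(kt)$. Linear schemes in which all servers follow the same rule do not exceed $R^*$ by more than $4/\sqrt k$. Hence, in a mixing network, the costs of coding and collusion multiply, whereas over direct links to Reed–Solomon coded servers they add.

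## I. Introduction

A request for a file tells the server what the user is interested in. Private information retrieval (PIR), introduced in [1], prevents this by spreading the request over several servers. For large files the upload is negligible [2], and a scheme is measured by its rate, the size of the file divided by the size of the download.

Suppose that the files are stored on $n$ servers with an $[n,k]$ MDS code and that any $t$ servers may collude. The capacity was found for $k=1$ in [3] and for $t=1$ in [4]. For Reed–Solomon storage, the star product scheme of [5] has rate $1-(k+t-1)/n$. Zhang and Ge [6] gave a scheme for arbitrary MDS codes whose rate, as the number of files grows, tends to

$$R^*=\frac{\binom{n-t}{k}}{\binom nk}=\prod_{s=0}^{t-1}\Big(1-\frac{k}{n-s}\Big).\tag{1}$$

Further schemes, and converses for special parameters or classes of schemes, appear in [7]–[10]. All of these works assume that the user decides which query each server receives.

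In random linear network coding [11], [12], the nodes forward random linear combinations of their incoming packets. PIR over such networks was introduced by Tajeddine, Wachter-Zeh and Hollanti [13]. Martínez-Peñas [14] obtained the star product rate in their model over smaller fields. Both works assume a block diagonal transfer matrix, which, as noted in [14], amounts to giving every server a network of its own. In a shared network the query code is multiplied by an unknown matrix, and its star product with the storage code can have dimension $\min\{kt,n\}$ in place of $k+t-1$. One may ask whether a better encoding avoids this loss, as it does for ordinary transmission [12] and for secrecy [15].

In the present work, we show that part of the loss can be avoided and that the rest is inherent. We assume one packet per server, one round, no errors, and no keys shared between the user and the servers. Let $C$ be the capacity of this model as the number of files tends to infinity.

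*Contributions:* The following hold for every linear MDS storage code, every network field $\mathbb F_q$, and $k+t\le n$.

- We have $C\ge R^*$. The scheme decodes for every invertible transfer matrix and is private against any $t$ uplink packets, whether servers or intermediate nodes observe them (Theorem 1).
- If $kt\le n$, then $C\le R^*+3n^{-1/4}$, with a much smaller explicit error term when $kt$ is well below $n$ (Theorem 2). No linearity is assumed. For $n=100$, $k=25$, $t=2$ and $q=101$, we obtain $0.5606\le C\le 0.5611$, while the star product rate is $0.74$.
- For all parameters, $C\le 4n/(kt)$ (Theorem 3). For $k=t=n/3$ the capacity therefore tends to zero, while the star product rate exceeds $1/3$.
- For all parameters, linear schemes in which all servers follow the same rule have capacity at most $R^*+4/\sqrt k$ (Theorem 4).

The rate (1), and the idea of giving every $k$ servers a query in common, are due to [6]. What is new in our scheme is that the unknown network produces this pattern by itself. The masking by a Gabidulin code follows [15], and exterior powers have been used for regenerating codes in [16], [17]. The converse uses the independence of $k$ servers, as in [4], [7]. It also borrows the constrained conditional entropy of [18], the stabilization idea of the entropy regularity lemma [19], and interpolation in the spirit of [20].

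## II. Preliminaries

### A. Notation

| Symbol | Meaning |
|---|---|
| $m$, $f$ | Number of files, index of the requested file |
| $n$, $k$ | Number of servers, dimension of the storage code |
| $t$ | Number of colluding servers |
| $\beta$ | Number of stripes of a file |
| $\mathbb F_q$ | Field of the network coefficients |
| $\mathbb F$ | Field of the data, a finite extension of $\mathbb F_q$ |
| $Y_j$, $U_j$, $R_j$ | Content, received packet and response of server $j$ |
| $d$ | Length of a response |

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Entropies are taken to the base $|\mathbb F|$. Throughout, $k,t\ge1$ and $k+t\le n$. The next proposition is used twice.

**Proposition 1.** *Let $\kappa\ge 0$, $n_s>\kappa$ and $\delta_0\le1$. If $x+\kappa(\delta_s+\dots+\delta_{t-1})\le n_s\delta_s$ for $0\le s<t$, then $x\le n_0\prod_{s<t}(1-\kappa/n_s)$.*

*Proof.* Call the left-hand side $x_s$ and put $x_t=x$. Then $x_0\le n_0$ and $x_{s+1}=x_s-\kappa\delta_s\le(1-\kappa/n_s)x_s$. ∎

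### B. Gabidulin Codes and Exterior Powers

Let $z_1,\dots,z_r$ be $\mathbb F_q$-linearly independent elements of an extension of $\mathbb F_q$. The Moore matrix $(z_j^{q^{i-1}})_{i,j\in[r]}$ is invertible. Hence the coefficients of a linearized polynomial $\sum_{i<r}c_iz^{q^i}$ correspond bijectively to its values at $z_1,\dots,z_r$. This is the basic property of Gabidulin codes [21].

Let $\Lambda^k$ be the $k$th exterior power of $\mathbb F_q^n$. For any basis $a_1,\dots,a_n$ of $\mathbb F_q^n$, the products $a_J=\bigwedge_{j\in J}a_j$ with $|J|=k$ form a basis of $\Lambda^k$. The subspace $\langle a_1,\dots,a_s\rangle\wedge\Lambda^{k-1}$ is spanned by the $a_J$ for which $J$ meets $[s]$. Its dimension is therefore $\binom nk-\binom{n-s}{k}$.

### C. System Model

The files $X^1,\dots,X^m\in\mathbb F^{\beta\times k}$ are independent and uniform. They are stacked into $X\in\mathbb F^{m\beta\times k}$. Server $j$ stores $Y_j=Xg_j$, where any $k$ of the columns $g_1,\dots,g_n\in\mathbb F^k$ are linearly independent. Write $Y_K=(Y_j)_{j\in K}$. We use two properties.

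- **(S1)** If $j\notin K$ and $|K|<k$, then $Y_j$ is independent of $Y_K$.
- **(S2)** For every $K$, the files are independent given $Y_K$.

### D. Random Linear Network Coding

A packet is a row vector over $\mathbb F$. The user injects the $n$ rows of a matrix $Q$, so every uplink packet has the form $aQ$ with a coding vector $a\in\mathbb F_q^n$. Server $j$ receives $U_j=a_jQ$. The transfer matrix $A$, with rows $a_1,\dots,a_n$, is uniform over the invertible matrices and unknown to the user. On the downlink, the user receives $A'R$, where $R$ has the responses as rows and $A'$ is another unknown invertible matrix over $\mathbb F_q$. Both matrices are independent of $f$, $Q$ and $X$.

### E. PIR Scheme and PIR Rate

A scheme has two stages.

- *Query stage:* To retrieve $X^f$, the user draws $Q$, independently of $X$, from a distribution that depends on $f$. The packet length is arbitrary.
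- *Response stage:* Server $j$ sends $R_j=\varphi_j(U_j,Y_j)\in\mathbb F^d$, where $\varphi_j$ is an arbitrary function.

The user then estimates $X^f$. The error probability $\varepsilon$ is averaged over $f$, the files, the query and the network.

**Definition 1.** The scheme is *$t$-private* if, for every $T\in\mathbb F_q^{t\times n}$, the distribution of $TQ$ does not depend on $f$.

Any $t$ independent vectors can occur as the coding vectors of $t$ given servers. Definition 1 is thus the same as privacy against $t$ servers that know their coding vectors. It also covers intermediate nodes that observe $t$ uplink packets.

**Definition 2.** The *PIR rate* is $R_{\mathsf{PIR}}=\beta k/(nd)$. The *capacity* $C$ is the supremum of the limits of $R_{\mathsf{PIR}}$ along sequences of $t$-private schemes with $m\to\infty$ and $\varepsilon\to0$. The values of $\beta$ and $d$ may vary along the sequence.

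## III. PIR over a Mixing Network

Put $\alpha=\binom nk$ and $\sigma=\binom{n-t}{k}$. Let $\mathbb L$ be the extension of $\mathbb F$ of degree $\alpha$, and identify $\Lambda^k$ with an $\mathbb F_q$-subspace of $\mathbb L$. Take $\beta=\ell\alpha\sigma$ and read each group of $\alpha$ stripes as one stripe over $\mathbb L$. This commutes with the storage code, since $g_j\in\mathbb F^k$. Every file then consists of $\ell$ layers of $\sigma$ stripes over $\mathbb L$. One query serves all layers, so in this section $X\in\mathbb L^{m\sigma\times k}$ and $Y_j=Xg_j$ refer to a single layer.

**Query:** The user draws independent uniform vectors $u_0,\dots,u_{\alpha-\sigma-1}\in\mathbb L^{m\sigma}$ and forms the $\mathbb F_q$-linear map

$$\Psi(z)=\sum_{i=0}^{\alpha-\sigma-1}u_i\,z^{q^i}+\sum_{i=1}^{\sigma}e^f_i\,z^{q^{\alpha-\sigma+i-1}},$$

where $e_i^f$ is the unit vector that selects stripe $i$ of file $f$. Let $\epsilon_1,\dots,\epsilon_n$ be the standard basis of $\mathbb F_q^n$, and let $\omega$ run through a fixed basis of $\Lambda^{k-1}$. Row $i$ of $Q$ is $\big(\epsilon_i\mid(\Psi(\epsilon_i\wedge\omega))_\omega\big)$.

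**Query transmission:** By linearity, the packet with coding vector $a$ is

$$aQ=\big(a\mid(\Psi(a\wedge\omega))_\omega\big).\tag{2}$$

It carries $a$ and the restriction of $\Psi$ to $a\wedge\Lambda^{k-1}$.

**Server response:** Server $j$ selects a basis of $a_j\wedge\Lambda^{k-1}$ by a public rule. It sends the header $(\epsilon_j\mid a_j)$, followed by $\Psi(x)Y_j\in\mathbb L$ for each of the $\binom{n-1}{k-1}$ basis vectors $x$ and each layer.

**Information retrieval:** The user reads $A'$ from the headers, inverts it, and then reads $A$. The user then interpolates the polynomial $\Psi(z)X$.

**Example 1.** Let $n=4$ and $k=t=2$, so that $\alpha=6$ and $\sigma=1$. Each server returns three symbols per layer. Whatever $A$ is, the responses of servers $i$ and $j$ determine $\Psi(a_i\wedge a_j)Y_i$ and $\Psi(a_i\wedge a_j)Y_j$, and hence $\Psi(a_i\wedge a_j)X$. The six pairs give all six coefficients of $\Psi(z)X$, the last of which is the requested stripe. Two servers know $\Psi$ only on a space of dimension five, where the five random coefficients mask it. Apart from the headers, the rate is $2/12$.

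**Theorem 1.** *For every $m$, the scheme above is $t$-private and recovers $X^f$ for all invertible $A$ and $A'$. Its rate tends to $R^*$ as $\ell\to\infty$. Hence $C\ge R^*$.*

*Proof. Decodability.* Let $|J|=k$. For each $j\in J$, the vector $a_J$ lies in $a_j\wedge\Lambda^{k-1}$, so the user can compute $\Psi(a_J)Xg_j$. By the MDS property, these values determine $\Psi(a_J)X$. The $\alpha$ vectors $a_J$ are $\mathbb F_q$-linearly independent. They therefore determine all coefficients of $\Psi(z)X$, among them the stripes $e_i^fX$.

*Privacy.* The rows of $T$ lie in a subspace $\mathcal T$ of dimension $t$. By (2), $TQ$ is a fixed function of the values of $\Psi$ on a basis of $\mathcal T\wedge\Lambda^{k-1}$. This basis has $\alpha-\sigma$ elements. For each $f$, the values on it are in bijection with $(u_0,\dots,u_{\alpha-\sigma-1})$, so they are uniform.

*Rate.* We have $\beta k=\ell\alpha\sigma k$ and $d=2n+\ell\alpha\binom{n-1}{k-1}$. Since $n\binom{n-1}{k-1}=k\alpha$, the rate tends to $\sigma/\alpha$. ∎

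## IV. Converse for Arbitrary Schemes

In a mixing network, a server could equally well have received the packet of any other server. We therefore consider the responses of all servers to many packets, and compare the actual download with other sets of such responses.

### A. Exchangeable Packets

From now on, $U_i=a_iQ$ for $i=1,2,\dots$, where the $a_i\in\mathbb F_q^n$ are independent and uniform. For each $f$, this sequence is exchangeable and independent of $X$. By privacy, the joint law of any $t$ of its terms does not depend on $f$.

*All entropies and mutual informations below are conditioned on the packets and averaged over $f$.* Put

$$\lambda=\frac1d\,I\big(X^f;(\varphi_j(U_j,Y_j))_{j\in[n]}\big)\in[0,n],\qquad \eta=\frac1{n(q-1)}.$$

**Lemma 1.** *If $H_2$ is the binary entropy function, then $(1-\varepsilon-H_2(\varepsilon))R_{\mathsf{PIR}}\le\lambda/n+\eta$.*

*Proof.* Go through $a_1,\dots,a_n$ in order. Whenever a row lies in the span of the rows already processed, replace it by a uniform vector outside that span. The result is a uniform invertible matrix, and the expected number of replacements is $\sum_{j=1}^nq^{j-1-n}<1/(q-1)$.

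Condition on both matrices, on $A'$ and on the randomness of the user, all of which are independent of $X$. By Fano's inequality, the responses to the modified packets carry at least $(1-\varepsilon-H_2(\varepsilon))\beta k$ symbols of information on $X^f$. Given the responses to the original packets, their entropy is at most $d/(q-1)$. So this information is at most $\lambda d+d/(q-1)$. ∎

### B. Hints

An *$s$-hint* is a finite-valued random variable obtained by sending $X$ and $s$ of the packets through a channel that does not depend on $f$. For example, the responses of all servers to $s$ packets form an $s$-hint.

**Lemma 2.** *If $G$ is an $s$-hint with $s\le t$, then $I(X^f;G\mid Y_K)\le I(X;G)/m$ for every $K\subseteq[n]$.*

*Proof.* For fixed $i$, the quantity $I(X^i;G\mid Y_K)$ is the expectation of a fixed function of $s$ packets. It is therefore the same whichever file is requested. By (S2),

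$$m\,I(X^f;G\mid Y_K)=\sum_{i=1}^m I(X^i;G\mid Y_K)\le I(X;G\mid Y_K)\le I(X;G).\qquad∎$$

For $0\le s<t$ and integers $b\ge1$, define

$$\delta_{j,s}(b)=\frac1d\inf\big\{H(\varphi_j(U,Y_j)\mid G):\ G\text{ is an }s\text{-hint and }I(Y_j;G)\le bd\big\},$$

where $U$ is a packet other than the $s$ packets of $G$. This number lies in $[0,1]$ and is nonincreasing in $b$.

Fix a sequence of schemes as in Definition 2. Pass to a subsequence along which $\lambda$ and all $\delta_{j,s}(b)$ converge. For the rest of this section, $\lambda$ denotes its limit, and

$$\delta_s=\lim_{b\to\infty}\ \lim_{m\to\infty}\ \frac1n\sum_{j=1}^n\delta_{j,s}(b)\in[0,1].$$

By Lemma 1, the limiting rate is at most $\lambda/n+\eta$.

### C. The Array of Responses

Fix $0\le s<t$ and put $N=n-s$. We call the elements of $[N]\times\mathbb N$ *cells*. Rows will stand for servers and columns for packets. Let $\Delta_x=\{(1,1),\dots,(x,x)\}$. For a set function $F$, write $F(c\mid P)=F(P\cup\{c\})-F(P)$.

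**Proposition 2.** *There is a monotone submodular function $F$ on the finite sets of cells, with $F(\emptyset)=0$, that is invariant under permutations of the rows and of the columns and has the following properties.*

*(a) $F(\{c\})\le\delta_s$ for every cell $c$.*

*(b) If $P$ is contained in a union of at most $k-1$ rows and $i<t-s$ columns, and $c$ lies outside this union, then $F(c\mid P)\ge\delta_{s+i}$.*

*(c) $\lambda\le N\delta_s-F(\Delta_N)$.*

*Proof.* Let $\gamma>0$. Choose $b$ large, put $b'=n(b+t)$, and then take a scheme far along the subsequence. We can arrange that $(b'+1)/m\le\gamma$, that the scheme's value of $\lambda$ is within $\gamma$ of the limit, and that for every $i<t$ the averages over $j$ of $\delta_{j,i}(b)$ and $\delta_{j,i}(b')$ are within $\gamma$ of $\delta_i$.

Set aside $s$ packets. For each server $j$, choose a hint $G_j$ on these packets that attains $\delta_{j,s}(b)$ within $\gamma$. Only the law of $G_j$ given $Y_j$ and the packets matters for this. We may thus generate $G_j$ from $Y_j$ and the packets, with independent randomness for different $j$. Then $I(X;G_j)=I(Y_j;G_j)\le bd$.

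Take an ordering $\pi$ of the servers. Give the $s$ packets to the last $s$ servers, one each. Index the rows by the first $N$ servers and the columns by the remaining packets. For a cell $c$, let $R_c$ be the response of its server to its packet, and write $R_P=(R_c)_{c\in P}$.

Let $G$ consist of the responses of the last $s$ servers and the hints $G_j$ of the first $N$. It is an $s$-hint. Since the $G_j$ are independent given $X$ and the packets,

$$I(X;G)\le sd+Nbd\le nbd.$$

Define $F_\pi(P)=H(R_P\mid G,X^f)/d$, and let $F_\gamma$ be its average over $\pi$. This function is monotone and submodular. It is column invariant by exchangeability and row invariant by the averaging. We check (a)–(c) for $F_\gamma$ up to errors $O(n\gamma)$.

(a) If $c$ belongs to server $j$, then $H(R_c\mid G,X^f)\le H(R_c\mid G_j)\le d(\delta_{j,s}(b)+\gamma)$. Averaging over $\pi$ makes $j$ uniform on $[n]$.

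(b) Let $K$ be the servers of the given rows and let $j\notin K$ be the server of $c$. Let $G'$ consist of $G$ and all responses in the given $i$ columns. It is an $(s+i)$-hint with $I(X;G')\le b'd$. Given the packets, $R_P$ is a function of $(G',Y_K)$, so

$$H(R_c\mid R_P,G,X^f)\ge H(R_c\mid G',Y_K,X^f)\ge H(R_c\mid G',Y_K)-I(X^f;G',R_c\mid Y_K).$$

The pair $(G',R_c)$ is an $(s+i+1)$-hint and $s+i+1\le t$. By Lemma 2, the last term is at most $(b'+1)d/m\le\gamma d$. The pair $(G',Y_K)$ is an $(s+i)$-hint, and (S1) gives

$$I(Y_j;G',Y_K)=I(Y_j;G'\mid Y_K)\le I(X;G')\le b'd.$$

Hence $H(R_c\mid G',Y_K)\ge d\,\delta_{j,s+i}(b')$. Now average over $\pi$.

(c) The pair $(G,R_{\Delta_N})$ contains the responses of the $n$ servers to $n$ different terms of the packet sequence. Its information on $X^f$ is thus at least $(\lambda-\gamma)d$. This information equals

$$I(X^f;G)+H(R_{\Delta_N}\mid G)-dF_\pi(\Delta_N).$$

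The first term is at most $\gamma d$ by Lemma 2. The second is at most the sum of $d(\delta_{j,s}(b)+\gamma)$ over the $N$ row servers. Again average over $\pi$.

Finally, $0\le F_\gamma(P)\le|P|$, and there are countably many sets $P$. Let $F$ be a pointwise limit of $F_\gamma$ along a sequence $\gamma\to0$. ∎

The value $F(\Delta_N)$ measures the interference in the download. We bound it from below in two ways, first by gathering cells into rows and then by gathering them into columns. For $1\le r\le t-s$, put $D_{s,r}=\delta_s+\dots+\delta_{s+r-1}$.

**Lemma 3.** *If $B$ is binomial with parameters $N$ and $1/r$, then $F(\Delta_N)\ge\mathbb E[\min\{B,k\}]\,D_{s,r}$.*

*Proof.* For any set $P$, cells of one row whose columns do not meet $P$ all have the same increment over $P$. By submodularity, $r$ such cells together add at most $r$ times that increment.

Process the diagonal cells one at a time. With probability $1/r$, replace the cell by $r$ cells of its row in unused columns, and otherwise delete it. By the observation above, no step increases the expected value of $F$. At the end, $B$ rows contain $r$ cells each.

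Keep $\min\{B,k\}$ of these rows and add their cells row by row. The predecessors of the $(i+1)$st cell of a row lie in at most $k-1$ other rows and $i$ other columns. By (b), each row adds at least $D_{s,r}$. ∎

**Lemma 4.** *If $kr\le N$, then $F(\Delta_N)\ge kD_{s,r}-3k\sqrt r$.*

*Proof.* Let $\Gamma_u$ consist of $k$ cells in each of the columns $N+1,\dots,N+u$. The $k$ rows are chosen uniformly and independently for each column. Put

$$h_u(x)=\mathbb E\,F(\Gamma_u\cup\Delta_x),\qquad e_u(x)=h_u(x)-h_u(x-1).$$

By symmetry and submodularity, $e_u(x)$ is nonincreasing in $x$ and lies in $[0,1]$.

Let $1\le x\le N$, and let $c$ be a cell in row $j$ of an unused column. Remove $(j,j)$ from $\Delta_x$ if $j\le x$, and remove $(x,x)$ otherwise. This can only raise the increment of $c$ over $\Gamma_u\cup\Delta_x$, and afterwards its expectation is $e_u(x)$ by symmetry. Hence $h_{u+1}(x)\le h_u(x)+ke_u(x)$. For $x+k\le N$, we also have $h_u(x+k)\ge h_u(x)+ke_u(x+k)$. Therefore

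$$h_{u+1}(x)\le h_u(x+k)+k\big(e_u(x)-e_u(x+k)\big).\tag{3}$$

Let $y=\lceil\sqrt r\,\rceil\le r$, and let $\bar h_u(x)$ be the average of $h_u(x+1),\dots,h_u(x+ky)$. Summed over such a window, the differences in (3) telescope to at most $k$. Thus

$$\bar h_{u+1}(x)\le\bar h_u(x+k)+k/y\qquad\text{whenever }x\ge0\text{ and }x+k+ky\le N.$$

Apply this $u=r-y$ times, which is possible because $ku+ky=kr\le N$. We obtain

$$h_u(0)\le\bar h_u(0)\le\bar h_0(ku)+uk/y\le F(\Delta_N)+k\sqrt r.$$

On the other hand, add the cells of $\Gamma_u$ column by column. The predecessors of a cell in the $(i+1)$st column lie in $i$ other columns and at most $k-1$ other rows. By (b),

$$h_u(0)\ge k(\delta_s+\dots+\delta_{s+u-1})\ge kD_{s,r}-ky.$$

The claim follows since $y\le2\sqrt r$. ∎

### D. Capacity Bounds

**Theorem 2.** *If $kt\le n$, then*

$$R^*\le C\le R^*+\xi+\frac1{n(q-1)},\qquad \xi=\min\left\{\sqrt{\frac{\pi t}{2n}}\;e^{-\frac{(n-kt)^2}{2nt}},\ \frac{3k\sqrt t}{n}\right\}.$$

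*In particular, $0\le C-R^*\le3n^{-1/4}$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, fix $s<t$ and take $r=t-s$. Put $\mu=n/t$, so that $N/r\ge\mu\ge k$.

Let $B$ be as in Lemma 3. For $0\le a\le k$, the Chernoff bound gives

$$\mathbb P(B\le a)\le e^{-(\mathbb EB-a)^2/(2\mathbb EB)}\le e^{-(\mu-a)^2/(2\mu)}.$$

Consequently,

$$\mathbb E(k-B)^+\le\int_0^\infty e^{-(\mu-k+z)^2/(2\mu)}\,dz\le\sqrt{\pi\mu/2}\;e^{-(\mu-k)^2/(2\mu)}.$$

Since $\min\{B,k\}=k-(k-B)^+$ and $D_{s,r}\le t$, Lemmas 3 and 4 together give $F(\Delta_N)\ge kD_{s,r}-n\xi$. By Proposition 2(c),

$$\lambda-n\xi+k(\delta_s+\dots+\delta_{t-1})\le(n-s)\delta_s,\qquad 0\le s<t.$$

Proposition 1 and (1) yield $\lambda-n\xi\le nR^*$, and Lemma 1 gives the bound on $C$.

For the last statement, the two terms defining $\xi$ are at most $\sqrt{\pi t/(2n)}$ and $3/\sqrt t$. Their geometric mean is below $2n^{-1/4}$, and $\eta\le n^{-1/4}$. ∎

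**Remark 1.** Let $n\to\infty$ with $kt\le n$. If $t$ is fixed and $k/n\to\rho$, then $C\to(1-\rho)^t$, while the star product rate tends to $1-\rho$. If $k,t\to\infty$ and $kt/n\to x$, then $C\to e^{-x}$, while the star product rate tends to $1$. These limits hold for every MDS code, so in this range Reed–Solomon storage offers no asymptotic advantage.

**Theorem 3.** *For all $k$ and $t$ with $k+t\le n$, we have $C\le4n/(kt)$.*

*Proof.* Fano's inequality gives $C\le1$, so assume $kt>4n$. Take $r=\lceil2n/k\rceil$, so that $r-1<2n/k<t/2$. For $s\le t-r$, the variable $B$ of Lemma 3 has mean $N/r\le k/2$. Hence $(B-k)^+\le(B-\mathbb EB)^2/(2k)$, and so

$$\mathbb E\min\{B,k\}\ge\frac Nr-\frac{n}{2kr}.$$

Proposition 2(c), Lemma 3 and $D_{s,r}\le r$ give

$$\lambda\le N\Big(\delta_s-\frac{D_{s,r}}r\Big)+\frac n{2k}.$$

For $0\le i<r$, telescoping gives $\sum_{s=0}^{t-r}(\delta_s-\delta_{s+i})\le i$. Some $s$ therefore satisfies

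$$\delta_s-\frac{D_{s,r}}r\le\frac{r-1}{2(t-r+1)}\le\frac{2n}{kt}.$$

Thus $C\le 2n/(kt)+1/(2k)+1/n$. Each of the last two terms is at most $n/(kt)$. ∎

## V. Converse for Uniform Linear Schemes

We now remove the condition $kt\le n$ for a class of schemes that contains the scheme of Section III. It also contains every scheme in which a server returns the inner products of its data with the query vectors it receives.

**Definition 3.** A scheme is *uniform linear* if there is a map $u\mapsto W(u)$, the same for all servers, from packets to subspaces of $V=\mathbb F^{m\beta}$ of dimension at most $d$, such that $R_j$ is determined by $U_j$ and the products $wY_j$, $w\in W(U_j)$. The map $W$ itself is arbitrary.

**Theorem 4.** *For all $k$ and $t$ with $k+t\le n$, the capacity restricted to uniform linear schemes lies between $R^*$ and $R^*+4/\sqrt k$.*

*Proof.* Only the upper bound needs proof. We use the packets and the quantity $\lambda$ of Section IV-A. Identify $g\otimes w\in\mathbb F^k\otimes V$ with the functional $X\mapsto wXg$. Let $E\subseteq V$ be the coordinate subspace of file $f$, and put

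$$W_j=W(U_j),\qquad M=\sum_{j=1}^ng_j\otimes W_j.$$

Then $\lambda d$ is at most the average of $\dim(M\cap(\mathbb F^k\otimes E))$.

Put $p=k/n$, and let $B$ be binomial with parameters $n$ and $p$. Its mean is $k$, so $\mathbb E(B-k)^+=\frac12\mathbb E|B-k|\le\sqrt k/2$. Hence $\kappa=\mathbb E\min\{B,k\}\ge k-\sqrt k/2$.

Fix $f$ and $Q$. The packets are then independent and identically distributed. Let $W$ denote the subspace of one packet. Among the subspaces $S\supseteq E$, choose one that maximizes $\mathbb E\dim(W\cap S)-p\dim S$. Write $W^\circ=W\cap S$ and $\overline W=(W+S)/S$. Comparing $S$ with larger and with smaller subspaces gives

$$\mathbb E\dim(\overline W\cap Z)\le p\dim Z\qquad\text{for all }Z\subseteq V/S,\tag{4}$$

$$\mathbb E\dim\big((W^\circ+Z)/Z\big)\ge p\dim(S/Z)\qquad\text{for all }E\subseteq Z\subseteq S.\tag{5}$$

Let $M^\circ=\sum_jg_j\otimes W_j^\circ$.

*The part outside $S$.* For $K\subseteq\{i+1,\dots,n\}$, let $L_K=\sum_{j\in K}g_j\otimes(V/S)$. Let $\nu(i,K)$ be the expected dimension of the kernel of

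$$\bigoplus_{j\le i}\overline W_j\longrightarrow\big(\mathbb F^k\otimes (V/S)\big)/L_K,\qquad(w_j)\mapsto\sum_j g_j\otimes w_j.$$

Suppose $|K|<k$. Let $Z$ be the set of $w\in V/S$ with $g_i\otimes w\in L_K+\sum_{j<i}g_j\otimes\overline W_j$. It is independent of $\overline W_i$. Starting from $(i-1,K)$, adding the summand $\overline W_i$ raises the kernel dimension by $\dim(\overline W_i\cap Z)$. Adding $i$ to $K$ raises it by $\dim Z$, by the MDS property. By (4),

$$\nu(i,K)\le(1-p)\,\nu(i-1,K)+p\,\nu(i-1,K\cup\{i\}).$$

Unroll this from $(n,\emptyset)$ until $i=0$ or $|K|=k$, and then use $\nu(i,K)\le id$. The result is $d$ times the expected number of trials after the $k$th success in $n$ Bernoulli($p$) trials. Thus

$$\nu(n,\emptyset)\le\frac dp\,\mathbb E(B-k)^+\le\frac{nd}{2\sqrt k}.$$

The kernel for $(n,\emptyset)$ maps onto $(M\cap(\mathbb F^k\otimes S))/M^\circ$. Let $\lambda^\circ d$ be the average of $\dim(M^\circ\cap(\mathbb F^k\otimes E))$ over $f$, $Q$ and the packets. Since $E\subseteq S$, we obtain

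$$\lambda\le\lambda^\circ+\frac n{2\sqrt k}.\tag{6}$$

*The part inside $S$.* Fix $E\subseteq Z\subseteq S$ and consider the dimension of $M^\circ$ modulo $\mathbb F^k\otimes Z$. Given the other summands, $g_j\otimes W_j^\circ$ adds $\dim((W_j^\circ+Z')/Z')$ to it, for some $Z\subseteq Z'\subseteq S$ independent of $W_j^\circ$. In its place, $g_j\otimes S$ would add $\dim(S/Z')$. By (5), replacing $W_j^\circ$ by $S$ with probability $p$, and by $0$ otherwise, does not increase the expected dimension. Doing so for every $j$ gives

$$\mathbb E\dim\big(M^\circ\bmod\mathbb F^k\otimes Z\big)\ge\kappa\dim(S/Z).\tag{7}$$

Take $t$ further packets, and let $Z_s$ be the sum of the spaces $W^\circ$ of the first $s$ of them. Let $\delta_s'd$ be the average of $\dim Z_{s+1}-\dim Z_s$ over $f$, $Q$ and the packets.

The space $Z_t$ lies in the sum of the $t$ spaces $W$. That sum has dimension at most $td$, and its law does not depend on $f$. The $m$ file subspaces are independent, so the average of $\dim(Z_t\cap E)$ is at most $td/m$.

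Put $M_s=M^\circ+\mathbb F^k\otimes Z_s$. The dimension formula, applied to $M_s$ and $\mathbb F^k\otimes E$, gives

$$\dim\big(M^\circ\cap(\mathbb F^k\otimes E)\big)\le k\dim(Z_s\cap E)+\sum_{j=1}^n\dim(W_j^\circ\bmod Z_s)-\dim\big(M^\circ\bmod\mathbb F^k\otimes(Z_s+E)\big).$$

Apply (7) with $Z=Z_s+E$, and note that $\dim(S/Z)\ge\dim Z_t-\dim Z_s-\dim(Z_t\cap E)$. Averaging yields

$$\lambda^\circ-\frac{2kt}m+\kappa(\delta'_s+\dots+\delta'_{t-1})\le n\delta'_s,\qquad0\le s<t.$$

By Proposition 1, (6) and Lemma 1, the limiting rate is at most

$$(1-\kappa/n)^t+\frac1{2\sqrt k}+\frac1n.\tag{8}$$

*Comparison with $R^*$.* The mean value theorem, the inequality $tx(1-x)^{t-1}\le1$ and $\kappa\ge k/2$ give

$$(1-\kappa/n)^t-(1-p)^t\le\frac{k-\kappa}\kappa\le\frac1{\sqrt k}.$$

Next, we claim that $(1-p)^t\le R^*+2/k$. For $t>n/2$, this holds because $(1-p)^t\le e^{-k/2}\le 2/k$. For $t\le n/2$, write

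$$1-\frac k{n-s}=(1-p)(1-x_s),\qquad x_s=\frac{ks}{(n-s)(n-k)}\le\frac{2sp^2}{k(1-p)}.$$

Then $(1-p)^t-R^*\le(1-p)^t\sum_sx_s\le t(t-1)p^2(1-p)^{t-1}/k\le2/k$. Finally, $n\ge k+1\ge2\sqrt k$, so (8) is at most $R^*+4/\sqrt k$. ∎

## VI. Conclusion

We considered one-round PIR from MDS-coded, colluding servers over an error-free random linear network that mixes all queries. The rate $\binom{n-t}{k}/\binom nk$ is achievable without knowledge of the network. For many files and $kt\le n$, it is the capacity up to a term that vanishes uniformly as $n$ grows. For uniform linear schemes, the same holds for all $t$ as $k$ grows. The capacity of arbitrary schemes tends to zero when $kt/n\to\infty$.

Two questions are not settled here. We do not know whether $C=R^*$ holds exactly for finite $n$. For $kt>n$, our bound for arbitrary schemes does not match $R^*$. It would also be of interest to treat servers that receive several packets, and to reduce the number of stripes, which in our scheme can be exponential in $n$.

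## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, no. 6, 1998.

[2] T. H. Chan, S.-W. Ho, and H. Yamamoto, "Private information retrieval for coded storage," in *Proc. IEEE ISIT*, 2015.

[3] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018.

[4] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

[5] R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, and D. A. Karpuk, "Private information retrieval from coded databases with colluding servers," *SIAM J. Appl. Algebra Geom.*, vol. 1, no. 1, 2017.

[6] Y. Zhang and G. Ge, "A general private information retrieval scheme for MDS coded databases with colluding servers," arXiv:1704.06785, 2017.

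[7] H. Sun and S. A. Jafar, "Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[8] L. Holzbaur, R. Freij-Hollanti, J. Li, and C. Hollanti, "Towards the capacity of private information retrieval from coded and colluding servers," arXiv:1903.12552, 2019.

[9] R. Sun, R. Tao, J. Xu, and Y. Zhang, "A disguise-and-squeeze PIR scheme for the MDS-TPIR setting and beyond," arXiv:2603.10769, 2026.

[10] R. Sun and Y. Zhang, "The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers," arXiv:2610.37412, 2026.

[11] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, 2006.

[12] R. Kötter and F. R. Kschischang, "Coding for errors and erasures in random network coding," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

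[13] R. Tajeddine, A. Wachter-Zeh, and C. Hollanti, "Private information retrieval over random linear networks," arXiv:1810.08941, 2018.

[14] U. Martínez-Peñas, "Private information retrieval from locally repairable databases with colluding servers," arXiv:1901.02938, 2019.

[15] D. Silva and F. R. Kschischang, "Universal secure network coding via rank-metric codes," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[16] M. Elyasi and S. Mohajer, "Determinant codes with helper-independent repair for single and multiple failures," arXiv:1812.01142, 2018.

[17] I. Duursma, X. Li, and H.-P. Wang, "Multilinear algebra for distributed storage," arXiv:2006.08911, 2020.

[18] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 5, 1975.

[19] T. Tao, "Szemerédi's regularity lemma revisited," *Contrib. Discrete Math.*, vol. 1, no. 1, 2006.

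[20] M. Bayati, D. Gamarnik, and P. Tetali, "Combinatorial approach to the interpolation method and scaling limits in sparse random graphs," *Ann. Probab.*, vol. 41, no. 6, 2013.

[21] E. M. Gabidulin, "Theory of codes with maximum rank distance," *Probl. Inf. Transm.*, vol. 21, no. 1, 1985.
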